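\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\tphi}{\widetilde{\phi}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\tpi}{\widetilde{\pi}}

\title{A Short Proof of Optimality for Non-Parametric\\
Stochastic Sequential Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a decision-maker who may keep up to $n$ jobs from a Poisson
stream, and who knows the arrival rate and the value distribution only through
$M$ past realisations. Dervovic, Hassanzadeh, Assefa and Reddy introduced the
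NPSA algorithm for this task. Their main theorem is that its expected reward
converges in probability to the optimum as $M\to\infty$. We give a short,
self-contained proof. A telescoping identity bounds the lost reward directly by
the $L^1$ errors of the two estimators, and these vanish by dominated
convergence. The learned thresholds are never compared with the optimal ones.
The proof covers all $n$ simultaneously and needs neither a density for the
values nor a strictly positive arrival rate.
\end{abstract}

\section{Introduction}

A team that investigates suspicious payments can follow up only a few alerts
each day. An investigation spent on a small payment in the morning is
unavailable for a large one in the afternoon, so the team needs a cut-off that
depends on the time and on the capacity remaining. For Poisson arrivals with a
known rate and a known value distribution, Albright~\cite{Albright} described
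the best cut-offs by a system of ordinary differential equations (ODEs).

In practice the model has to be learned. The \emph{Non-Parametric Sequential
Allocation} (NPSA) algorithm of Dervovic, Hassanzadeh, Assefa and
Reddy~\cite{DHAR} estimates it from $M$ past realisations and solves Albright's
system for the estimated model. Their main result~\cite[Theorem~4]{DHAR} says
that the resulting policy is asymptotically optimal. The proof first shows that
the learned thresholds are near the optimal ones, using an ODE perturbation
bound that is exponential in the time horizon. It then turns these additive
errors into multiplicative errors for certain tail integrals, which calls for
Lipschitz estimates and positive lower bounds. Finally it carries the errors
through Albright's reward formula by induction on $n$.

In this paper we prove the theorem without any of these three steps. We read
the \emph{learned} thresholds as prices and charge them to an arbitrary policy.
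The ODEs determine the total amount paid, and NPSA collects all the surplus that
is on offer above the price. This compares NPSA with every other policy at once.

The argument has the following features: \emph{i.}~it consists of one
inequality and two applications of dominated convergence; \emph{ii.}~it assumes
no result of~\cite{DHAR} or~\cite{Albright}, and the optimality of Albright's
thresholds is a special case; \emph{iii.}~it uses only the means and variances
of the estimators, in place of the Dvoretzky--Kiefer--Wolfowitz inequality and
the consistency theorem of~\cite{Henderson}; and \emph{iv.}~it drops the bounded
densities and strictly positive intensities stipulated
in~\cite[Section~3.4]{DHAR}, and is uniform in $n$.

\paragraph{Related Work.}
\emph{Stochastic sequential assignment} originates with~\cite{DLR}. The closest
work to ours is~\cite{DHAR}, which contains the only earlier proof of the
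theorem that we know of. The tools we use are classical, and our contribution
is to show that they suffice. Lemma~\ref{lem:reward} is a \emph{verification
argument}, as in the control of point processes~\cite{Bremaud,GvR}, applied to
the value function of the estimated model. Its discrete-time relatives are the
\emph{Bellman residual} bound for greedy policies~\cite{WB} and the
\emph{simulation lemma}~\cite{KS}. Integrated residuals are also used for
Poisson arrivals of known rate in~\cite[Appendix~I]{NRM}. Splitting a reward into
price and surplus is the standard device for \emph{prophet
inequalities}~\cite{SC,DFKL}. In that literature, inaccurate priors are studied
in~\cite{DK}, and thresholds computed from an estimated model are analysed for
one item in discrete time in~\cite{JKMS,KGP}. An unknown Poisson intensity is
learned for a different stopping problem in~\cite{AT}. Lastly,
\emph{$L^1$ consistency} of histograms and of empirical distribution functions
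is well known~\cite{DG,BL}; we include the short proofs.

\section{Problem Setup}\label{sec:setup}

We work in the \textsf{SeqAlloc-NP} model of~\cite{DHAR}. Arrival times form a
Poisson process on $[0,T]$ with continuous intensity $\lambda\ge0$. Write
$\lambda_{\max}:=\max_t\lambda(t)$ and $\Lambda:=\int_0^T\lambda(t)\dd t$, and
suppose $\Lambda>0$. Job values are nonnegative, i.i.d.\ and independent of the
arrival times, with cdf $F$ and mean $\mu\in(0,\infty)$. A job is written
$(t,x)$, for its time and its value.

There are $n\ge1$ workers, each able to take one job. A \emph{policy} $\pi$
irrevocably accepts or rejects each job on arrival, and accepts at most $n$ in
total. Its decision is a measurable function of that job, the earlier jobs and,
possibly, an independent random seed. Let $J(\pi)$ be the expected sum of the
accepted values, and let $r^\star:=\sup_\pi J(\pi)$. One policy is to accept
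only the first job, and no policy earns more than the sum of all values, so
\begin{equation}\label{eq:rstar}
  0<\mu(1-e^{-\Lambda})\le r^\star\le\mu\Lambda .
\end{equation}

The decision-maker knows neither $\lambda$ nor $F$. They choose a policy after
seeing $M$ independent realisations of the job process, and it is evaluated on a
further independent realisation.

\section{Optimal Sequential Assignment}

The thresholds depend on the value distribution through the following function.

\begin{definition}[Mean shortage function]
For a nonnegative random variable $X$ with cdf $F$ and finite mean, set
\[
  \phi(y):=\E\,(X-y)^+=\int_y^\infty(1-F(x))\dd x\quad(y\in\mathbb{R}),
  \qquad \phi(\infty):=0 .
\]
\end{definition}

The two expressions agree on taking expectations in
$(X-y)^+=\int_y^\infty\mathbf{1}_{X>x}\dd x$. The function $\phi$ is
nonincreasing and $1$-Lipschitz, and $\phi(0)=\E X$.

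A \emph{scenario} is a pair $(\tl,\tF)$, where $\tl\ge0$ is a function on $[0,T]$
that is continuous apart from finitely many jumps, and $\tF$ is the cdf of a
nonnegative random variable with finite mean. Let $\tphi$ be the mean shortage
function of $\tF$. The \emph{critical curves} of the scenario are the continuous
functions $\ty_1,\dots,\ty_n$ that satisfy Albright's system
\begin{equation}\label{eq:ode}
  \frac{\mathrm{d}\ty_k(t)}{\mathrm{d}t}
  =-\tl(t)\Big(\tphi(\ty_k(t))-\tphi(\ty_{k-1}(t))\Big),
  \qquad \ty_k(T)=0,\qquad \ty_0\equiv\infty,
\end{equation}
away from the jumps of $\tl$. Its \emph{threshold policy} $\tpi$ accepts a job
$(t,x)$ that finds $k$ workers free exactly when $x>\ty_k(t)$. The next lemma
is routine and is proved in the Supplementary Material.

\begin{lemma}\label{lem:curves}
The critical curves of a scenario exist, are unique and are nonnegative.
\end{lemma}

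\subsection{The NPSA Algorithm}

NPSA forms a scenario $(\tl,\tF)$ from the training data, using the estimators
of Sections~\ref{sec:rate} and~\ref{sec:values}, and plays its threshold policy
$\tpi$. As in the analysis in~\cite{DHAR}, we take \eqref{eq:ode} to be solved
exactly. The expected reward $R^{(M)}:=J(\tpi)$ is computed under the true
$(\lambda,F)$ with the training data held fixed, so it is a random variable. We
measure the error of a scenario by
\[
  d_\lambda:=\int_0^T|\tl(t)-\lambda(t)|\dd t,
  \qquad
  d_F:=\int_0^\infty|\tF(x)-F(x)|\dd x .
\]

\subsection{Estimation of the Arrival Intensity}\label{sec:rate}

Let $\delta:=TM^{-1/3}$, and let $I(t)$ be the bin $[j\delta,(j+1)\delta)$,
$j\in\mathbb{Z}$, that contains $t$. NPSA takes $\tl(t)$ to be the number of
arrivals in $I(t)$, pooled over the $M$ realisations, divided by $M\delta$.

\begin{lemma}\label{lem:rate}
$\E\,d_\lambda\to0$ as $M\to\infty$.
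\end{lemma}

\begin{proof}
Fix $t\in[0,T)$. The pooled count is Poisson, so $\tl(t)$ has mean
$m(t):=\delta^{-1}\int_{I(t)\cap[0,T]}\lambda(s)\dd s\le\lambda_{\max}$ and
variance $m(t)/(M\delta)$. Hence
\begin{equation}\label{eq:rate}
  \E\,|\tl(t)-\lambda(t)|\le|m(t)-\lambda(t)|+\sqrt{\lambda_{\max}/(M\delta)} .
\end{equation}
Both terms vanish, since $\lambda$ is continuous, $\delta\to0$ and
$M\delta\to\infty$. The left-hand side is also at most $2\lambda_{\max}$.
Integrate over $t$ and apply dominated convergence.
\end{proof}

\subsection{Estimation of the Mean Shortage Function}\label{sec:values}

NPSA takes $\tF$ to be the empirical cdf of all $N$ training values, so that its
estimate of $\phi$ is $\tphi(y)=\int_y^\infty(1-\tF(x))\dd x$. If $N=0$ we let
$\tF$ be the cdf of the constant $0$. This choice does not affect the policy,
because then $\tl\equiv0$.

\begin{lemma}\label{lem:values}
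$\E\,d_F\to0$ as $M\to\infty$.
\end{lemma}

\begin{proof}
Fix $x\ge0$. Given $N\ge1$ the training values are i.i.d.\ with cdf $F$, so
$\tF(x)$ has conditional mean $F(x)$ and conditional variance $F(x)(1-F(x))/N$.
Since $N$ is Poisson with mean $M\Lambda\to\infty$,
\[
  \E\,|\tF(x)-F(x)|\le\E\big[\max\{N,1\}^{-1/2}\big]\to0 .
\]
The left-hand side is also at most $\E[1-\tF(x)]+1-F(x)\le2(1-F(x))$, whose
integral is $2\mu$. Integrate over $x$ and apply dominated convergence.
\end{proof}

\subsection{NPSA Performance Bounds}

It remains to pass from estimation error to reward. We use one textbook fact
about Poisson processes, a case of the Mecke equation~\cite[Chapter~4]{LP}. A
direct proof is given in the Supplementary Material.

\begin{lemma}\label{lem:poisson}
Let $p(t)\in[0,\infty]$ be a measurable function of $t$, the jobs arriving
strictly before $t$, and an independent seed. Then
\[
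  \E\sum_{\text{\rm all jobs }(t,x)}(x-p(t))^+
  =\E\int_0^T\lambda(t)\,\phi(p(t))\dd t .
\]
\end{lemma}

The following bound is the heart of the proof.

\begin{lemma}\label{lem:reward}
For every fixed scenario $(\tl,\tF)$ and every $n$, the threshold policy $\tpi$
satisfies
\[
  r^\star-J(\tpi)\le2\Delta,
  \qquad\text{where}\quad
  \Delta:=\mu\,d_\lambda+(\Lambda+d_\lambda)\,d_F .
\]
\end{lemma}

\begin{proof}
Put $V_k:=\ty_1+\dots+\ty_k$, with $V_0:=0$. The sum of the first $k$ equations
in~\eqref{eq:ode} telescopes to
\[
  V_k'(t)=-\tl(t)\,\tphi(\ty_k(t)),\qquad V_k(T)=0\qquad(0\le k\le n).
\]

Run any policy $\pi$ on the true job process. Let $K(t)$ be the number of
workers free just before time $t$, and call $p(t):=\ty_{K(t)}(t)$ the
\emph{price}. It is nonnegative by Lemma~\ref{lem:curves}, and infinite when no
worker is free. The quantity $V_{K(t)}(t)$ starts at $V_n(0)$ and ends at $0$.
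It drops by $p(t)$ at each acceptance, and between acceptances it falls at rate
$\tl(t)\tphi(p(t))$. So, path by path,
\begin{equation}\label{eq:price}
  \sum_{\text{accepted }(t,x)}p(t)=V_n(0)-\int_0^T\tl(t)\,\tphi(p(t))\dd t .
\end{equation}
Comparing term by term, we also have
\begin{equation}\label{eq:surplus}
  \sum_{\text{accepted }(t,x)}(x-p(t))\le\sum_{\text{all jobs }(t,x)}(x-p(t))^+ ,
\end{equation}
with equality for $\pi=\tpi$, which accepts exactly the jobs with $x>p(t)$. Add
\eqref{eq:price} to~\eqref{eq:surplus} and take expectations using
Lemma~\ref{lem:poisson}:
\begin{equation}\label{eq:main}
  J(\pi)\le V_n(0)+\E\int_0^T\Big[\lambda(t)\,\phi(p(t))-\tl(t)\,\tphi(p(t))\Big]\dd t,
  \quad\text{with equality for }\pi=\tpi .
\end{equation}

On $[0,\infty]$ we have $0\le\phi\le\mu$ and $|\phi-\tphi|\le d_F$. The
integrand in~\eqref{eq:main} is therefore at most
$\mu|\lambda(t)-\tl(t)|+\tl(t)\,d_F$ in absolute value. As
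$\int_0^T\tl(t)\dd t\le\Lambda+d_\lambda$, the integral lies in
$[-\Delta,\Delta]$ whatever the policy. Thus $r^\star\le V_n(0)+\Delta$ and
$J(\tpi)\ge V_n(0)-\Delta$.
\end{proof}

For the true scenario $(\lambda,F)$ we have $\Delta=0$, so its threshold policy
is optimal. This recovers Albright's result. It also shows that our $r^\star$
is the benchmark of~\cite{DHAR}, which is defined there as the reward of the
true critical curves.

We can now prove the main result. Restricted to a single $n$, it
is~\cite[Theorem~4]{DHAR}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, for every $\epsilon\in(0,1)$,
\[
  \lim_{M\to\infty}\Prob\left[\frac{R^{(M)}}{r^\star}\ge1-\epsilon
  \ \text{ for all }n\ge1\right]=1 .
\]
\end{theorem}

\begin{proof}
Fix the training data and apply Lemma~\ref{lem:reward} to the estimated
scenario. By~\eqref{eq:rstar}, for all $n$,
\[
  1-\frac{R^{(M)}}{r^\star}
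  \le\frac{2\big(\mu\,d_\lambda+(\Lambda+d_\lambda)\,d_F\big)}{\mu(1-e^{-\Lambda})} .
\]
The right-hand side does not involve $n$. It tends to $0$ in probability
because $d_\lambda$ and $d_F$ do, by Lemmas~\ref{lem:rate} and~\ref{lem:values}
and Markov's inequality.
\end{proof}

\section{Further Consequences}

Since Lemma~\ref{lem:reward} is not asymptotic, it also bears on three practical
matters: \emph{i.}~the speed of convergence; \emph{ii.}~a change of distribution
after training; and \emph{iii.}~numerical error. The first two were studied by
simulation in~\cite{DHAR}. None is needed for Theorem~\ref{thm:main}.

\paragraph{Speed of Convergence.}
Suppose that $\lambda$ is $L$-Lipschitz and that
$S:=\int_0^\infty\sqrt{F(x)(1-F(x))}\dd x$ is finite. This covers the
exponential and Lomax experiments of~\cite{DHAR}. In~\eqref{eq:rate} we have
$|m(t)-\lambda(t)|\le L\delta$, except on the last bin, where it is at most
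$\lambda_{\max}$. Hence
\[
  \E\,d_\lambda\le(LT+\lambda_{\max})\delta+T\sqrt{\lambda_{\max}/(M\delta)}
  =O(M^{-1/3}).
\]
The variance in the proof of Lemma~\ref{lem:values} gives
$\E[d_F\mid N]\le S/\sqrt N$ for $N\ge1$, and $N/M\to\Lambda$ in probability.
So $\sup_n\,(1-R^{(M)}/r^\star)$ is $O(M^{-1/3})$ in probability.

\paragraph{Distribution Shift.}
Suppose the training data come from another model $(\lambda_0,F_0)$ of the kind
in Section~\ref{sec:setup}. By Lemmas~\ref{lem:rate} and~\ref{lem:values} and
the triangle inequality, $d_\lambda$ and $d_F$ converge in probability to
$a:=\int|\lambda_0-\lambda|$ and $b:=\int|F_0-F|$. The reward lost at test time
is then at most $2(\mu a+\Lambda b+ab)$, plus a term that vanishes in
probability.

\paragraph{Inexact ODE Solvers.}
Suppose a solver returns nonnegative, continuous, piecewise $C^1$ curves that
vanish at $T$ and satisfy the $k$th equation of~\eqref{eq:ode} up to an additive
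error $\rho_k(t)$. Then \eqref{eq:price} holds up to an error of at most
$\rho:=\sum_{k=1}^n\int_0^T|\rho_k(t)|\dd t$, and the rest of the proof is
unchanged. The lost reward is at most $2(\Delta+\rho)$.

\section{Conclusion}

We have proved that NPSA is asymptotically optimal by using its own critical
curves as prices for every policy. The lost reward is bounded by the $L^1$ errors
of the estimated intensity and cdf, so any other estimated scenario that is
consistent in this sense has the same guarantee. We make no claim that the rate
$M^{-1/3}$ is sharp. Finding the true rate, and treating workers who become free
again after a job, are natural next steps.

\appendix
\bigskip
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:curves}}

\begin{proof}
Suppose $\ty_{k-1}\ge0$ is given, as it is for $k=1$. The right-hand side
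of~\eqref{eq:ode} is globally Lipschitz in $\ty_k$, so the Picard--Lindel\"of
theorem, applied backwards from $T$ between successive jumps of $\tl$, gives a
unique solution on $[0,T]$. Suppose $\ty_k(t)<0$ for some $t$, and let
$s\in(t,T]$ be the first later zero of $\ty_k$. On $(t,s)$ we have
$\ty_k<0\le\ty_{k-1}$, so $\tphi(\ty_k)\ge\tphi(\ty_{k-1})$ and $\ty_k$ is
nonincreasing. Then $0=\ty_k(s)\le\ty_k(t)<0$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poisson}}

\begin{proof}
Condition on the seed, and write $A$ for the sum and $B$ for the integral in the
statement. The set of jobs consists of a Poisson$(\Lambda)$ number $Z$ of
i.i.d.\ points with law $\Lambda^{-1}\lambda(t)\dd t\dd F(x)$. Given $Z=j\ge1$,
the $j$ points contribute equally to the mean of $A$. The value of $p$ at the
time $t$ of one point is unchanged when that point is deleted, and the other
$j-1$ points are distributed as the jobs given $Z=j-1$. Integrating out the one
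point therefore gives
\[
  \E[A\mid Z=j]=\frac{j}{\Lambda}\,\E[B\mid Z=j-1].
\]
Multiply by $\Prob[Z=j]=\frac{\Lambda}{j}\,\Prob[Z=j-1]$ and sum over $j\ge1$.
Since $A=0$ when $Z=0$, this gives $\E A=\E B$.
\end{proof}

\end{document}
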